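# Scoring Functions and Security: Worst-case Limits on False Accepts when Learning Rule-based Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Inductive Logic Programming system FastLAS lets its user replace the bias towards short hypotheses with a *scoring function*, partly so that learned access control policies grant fewer forbidden requests. This paper asks how far a scoring function can reduce such false accepts. We consider propositional policies with a fixed number $k\ge2$ of rules over $n$ attributes, learned from $m$ independent, correctly labelled requests, and we measure worst-case expected error. Minimising the number of rules gives false-accept and false-reject rates of $O(n/m)$. Suppose the false-reject rate may rise to $b/m$, where $n^{1+\varepsilon}\le b\le\min(m/16,2^{n/10})$ for a fixed $\varepsilon>0$. We prove that the least false-accept rate attainable by a decomposable scoring function with positive rule scores is then $\Theta(n/(m\log b))$. The examples themselves support a polynomial gain: for $Cn\le b\le\min(n^k,m)/C$, with $C$ a constant, the optimum over all learners is $\Theta((n^k/b)^{1/(k-1)}/m)$. The upper bounds make no claim of computational efficiency, and the scoring function we construct depends on the examples.

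## Introduction

In Inductive Logic Programming (ILP), many sets of rules usually agree with the examples, and the learner must choose between them. FastLAS (Law et al. 2020) leaves this choice to the user, who assigns a score to each rule and receives a hypothesis of least total score. A main motivation is access control. Granting a forbidden request can be much worse than refusing a legitimate one, so a user with a sparse log may want a cautious hypothesis. Law et al. show experimentally that changing the scoring function shifts the balance between precision and recall.

This raises a question that does not appear to have been studied: *how much security can a scoring function buy?* Scores may depend on the whole task, so one might expect a well-chosen function to achieve any balance that the data allow.

We show that it cannot, and we determine what it can achieve. Let the target have a fixed number $k\ge2$ of propositional rules over $n$ attributes, and let the log contain $m$ independent, correctly labelled requests. Write the worst-case expected false-accept and false-reject rates as $a/m$ and $b/m$. Minimising the number of rules gives $a,b=O(n)$. We prove three results.

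Firstly, every decomposable scoring function with positive rule scores has $a=\Omega(n/\log b)$, whenever $n^{1+\varepsilon}\le b\le\min(m/16,2^{n/10})$. This holds for all example penalties and all ways of breaking ties. Secondly, some task-dependent scoring function attains this bound throughout the same range. Thirdly, for $Cn\le b\le\min(n^k,m)/C$, the optimal trade-off over all learners is $a^{k-1}b=\Theta(n^k)$. For instance, with two-rule targets, $b=n^{3/2}$ and $m\ge Cb$, the best scoring function has $a=\Theta(n/\log n)$, while the best learner has $a=\Theta(\sqrt n)$.

The next section fixes the setting. The three sections after it prove these results in order. We then discuss earlier work and open questions.

## Background

There are $n$ propositional *attributes*, and a *request* gives each a truth value. A *literal* is `p` or `not p`, for an attribute `p`. A *rule* has head `accept` and a set of literals as its body, and it accepts the requests that make its body true. A *hypothesis* $H$ is a set of $|H|$ rules. It accepts a request if one of its rules does, and rejects it otherwise. A *$k$-policy* is a hypothesis with at most $k$ rules, that is, a $k$-term DNF formula. The hypothesis $H\wedge H'$ has a rule for each union of a body from $H$ with a body from $H'$, so it accepts the requests accepted by both.

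**Definition 1.** A *$k$-source* consists of a $k$-policy, called the *target*, and a distribution $\mu$ on requests. A *log* is a sequence of $m$ independent requests from $\mu$, each labelled *granted* or *refused* by the target. For a classifier $H$, let $FA(H)$ be the $\mu$-probability that $H$ accepts and the target rejects, and $FR(H)$ the probability of the opposite error. A learner, which may be randomised, *achieves* $(a,b)$ if $\mathbb E[FA]\le a/m$ and $\mathbb E[FR]\le b/m$ on every $k$-source.

Our baseline is the Occam bound of Blumer et al. (1987).

**Proposition 1.** *If a learner always returns a classifier that agrees with the log and belongs to a fixed class of size $s$, then $\mathbb E[FA+FR]\le(\ln s+1)/m$.*

*Proof.* The error exceeds $t$ with probability at most $\min(1,se^{-tm})$. Integrate over $t$. ∎

Returning a consistent hypothesis with the fewest rules therefore achieves $a,b=O(kn)$.

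### Scoring Functions

A log defines a task $T$ in the sense of Law et al. (2020). The background knowledge is empty and the hypothesis space contains all rules. Each log entry becomes an example, identified by its position. Its context lists the true attributes, and `accept` is an inclusion if the request was granted and an exclusion otherwise. Each example has a positive penalty, and a *solution* must classify correctly all examples of infinite penalty. The total penalty of the misclassified examples is $\mathcal S_{pen}(H,T)$.

A scoring function is *decomposable* if $\mathcal S(H,T)=\sum_{r\in H}\mathcal S^{rule}(r,T)$. We call it *positive* if every rule score is greater than zero. The length, coverage and universal-$F_1$ functions of Law et al. are all positive, and the last two depend on $T$.

**Definition 2.** A *scoring learner* has a positive decomposable scoring function $\mathcal S$. It assigns penalties in any way and returns any solution that minimises $\mathcal S$, or $\mathcal S+\mathcal S_{pen}$.

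FastLAS, run with such a function, is a scoring learner.

### Policies as Sets

Let $V$ be the set of pairs $(l,\lambda)$, where $l\in[k]=\{1,\dots,k\}$ and $\lambda$ is a literal, and let $N=|V|=2kn$. For $X\subseteq V$, let $X_l$ consist of the elements with first coordinate $l$. For $\Lambda\subseteq[k]$, let $X_\Lambda=\bigcup_{l\in\Lambda}X_l$.

We represent a $k$-policy by a set $I\subseteq V$, where $I_l$ gives the body of rule $l$. Shorter policies are padded with contradictory bodies. We say that $I$ *meets $X$ on $\Lambda$* if $I\cap X_l\neq\emptyset$ for every $l\in\Lambda$. Let $Z(x)$ be the set of pairs $(l,\lambda)$ with $\lambda$ false in the request $x$. Then $I$ rejects $x$ if and only if $I$ meets $Z(x)$ on $[k]$.

## A Limit on Scoring Functions

The lower bound uses only one property of optimal solutions.

**Proposition 2.** *Each rule returned by a scoring learner accepts a granted log entry that no other returned rule accepts. In particular, there are at most as many rules as granted entries.*

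*Proof.* Deleting a rule that has no such entry makes no correctly classified example incorrect, and strictly lowers the score. ∎

Being cautious, however, can take many rules.

**Example 1.** Take attributes $u_1,v_1,\dots,u_d,v_d$ and the $2^d$ requests that make exactly one attribute of each pair true. For each $j$, all of them are granted by the policy with bodies $\{u_j\}$ and $\{v_j\}$. A rule that accepts two of these requests ignores some pair $j$. It therefore accepts a request with both $u_j$ and $v_j$ false, which policy $j$ refuses. To accept all $2^d$ requests and be safe for all $d$ policies, a hypothesis needs $2^d$ rules.

Theorem 1 places many copies of this example in one source.

**Theorem 1.** *Let $2\le k\le n$, $m\ge kn$ and $1\le b\le m/16$, and suppose that $d=\lceil2\log_2(64b)\rceil\le n/4$. If a scoring learner achieves $(a,b)$, then*
$$a\ge\frac{kn}{384\,d}.$$

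*Proof.* Reserve $g=\lfloor k/2\rfloor$ attributes as *selectors*. From the others, form $B=\lfloor n/(4d)\rfloor$ disjoint blocks, where block $\beta$ has $d$ pairs $(u_{\beta j},v_{\beta j})$. A *cell* $c=(\gamma,\beta)$ consists of a selector and a block. There are $G=gB$ cells, and $kn/(24d)\le G\le m$.

For $y\in\{0,1\}^d$, let $x(c,y)$ be the request in which $\gamma$ is the only true selector, $u_{\beta j}=y_j$ and $v_{\beta j}=1-y_j$ for all $j$, and all other attributes are true. Obtain $x(c,y,j)$ from it by making both $u_{\beta j}$ and $v_{\beta j}$ false.

Give each cell an independent uniform secret $j_c\in[d]$. The target has two rules for each selector $\gamma$. The first has body $\{\gamma\}\cup\{u_{\beta j_{(\gamma,\beta)}}:\beta\in[B]\}$, and the second has $v$ in place of $u$. It grants every $x(c,y)$ and refuses every $x(c,y,j_c)$.

Put $p=8b/m\le1/2$. The distribution $\mu$ draws:

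- with probability $p$, a request $x(c,y)$ with $c$ and $y$ uniform;
- for each cell $c$, with probability $1/(2m)$, a request $x(c,y,j_c)$ with $y$ uniform;
- otherwise the all-false request, which is refused.

Expectations below include the secrets. Let $H$ be the learned hypothesis, and let $\alpha_c$ be the fraction of $y$ for which $H$ accepts $x(c,y)$. Since $\mathbb E[FR]\le b/m=p/8$, the average of $\mathbb E[1-\alpha_c]$ over cells is at most $1/8$. By Proposition 2, $\mathbb E|H|\le pm=8b$, so $2^{-d/2}\,\mathbb E|H|\le1/8$.

Fix a cell $c$. A rule that mentions more than $d/2$ pairs of its block accepts $x(c,y)$ for at most a fraction $2^{-d/2}$ of the $y$. Any other rule that accepts $x(c,y)$ also accepts $x(c,y,j)$ for at least half of the $j$. Hence
$$\Pr_{y,j}[H\text{ accepts }x(c,y,j)]\ \ge\ \tfrac12\bigl(\alpha_c-2^{-d/2}|H|\bigr).$$

Let $E_c$ be the event that the log has no refused request from cell $c$. Its probability is at least $1/2$ and does not depend on the secrets. Given $E_c$, the secret $j_c$ is uniform and independent of the log, and so of $H$. Therefore
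$$\mathbb E[FA]\ge\sum_c\frac1{4m}\Bigl(\Pr[E_c]-\mathbb E[1-\alpha_c]-2^{-d/2}\,\mathbb E|H|\Bigr)\ge\frac{G}{16m}.$$
Some choice of secrets attains this average. ∎

Law et al. also learn rules with head `reject`, accepting by default. By the argument of Proposition 2, each rule of an optimal solution then fires on a refused log entry. In this mode even the logarithmic gain is unavailable.

**Proposition 3.** *Let $k\ge2$ and $m\ge n\ge2$. Suppose a learner returns `reject` rules, each of which fires on a refused log entry. If it achieves $(a,m/8)$, then $a\ge\lfloor n/2\rfloor/8$.*

*Proof.* Take $B=\lfloor n/2\rfloor$ pairs $(u_\beta,v_\beta)$ and the target with bodies $\{u_1,\dots,u_B\}$ and $\{v_1,\dots,v_B\}$. Let $z_\beta$ be the refused request in which only $u_\beta$ and $v_\beta$ are false, and give it probability $1/(2m)$. Spread the remaining probability, which is at least $1/2$, evenly over the $2B$ granted requests whose only false attribute is some $u_\beta$ or $v_\beta$.

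Let $p_\beta$ be the probability that $z_\beta$ is absent from the log and yet rejected. In that event a learned rule fires on $z_\beta$ and on some other $z_{\beta'}$. It mentions neither $u_\beta$ nor $v_\beta$, so it fires on both granted requests of pair $\beta$. Thus $\sum_\beta p_\beta/(2B)\le1/8$, and
$$\mathbb E[FA]\ge\sum_\beta\frac{1/2-p_\beta}{2m}\ge\frac B{8m}.\qquad∎$$

## Algorithm

This section shows that Theorem 1 is tight. Here $k\ge2$ is fixed, and the constants in $O(\cdot)$ depend only on $k$.

**Theorem 2.** *For every $n$ and every integer $1\le w\le n$, there is a positive decomposable scoring function, depending on the task, with the following property. For every $k$-source, with all penalties infinite, the optimal solution is unique, has $2^{O(w)}$ rules, and satisfies*
$$\mathbb E[FA]=O\Bigl(\frac n{wm}\Bigr),\qquad\mathbb E[FR]\le\frac{2^{O(w)}n}{m}.$$

We construct the hypothesis first and then a scoring function that selects it. The idea is to use rules whose failure is informative. If such a rule accepts a refused request, the range of possible targets shrinks by an amount that can recur only $O(n/w)$ times. The difficulty is to cover the granted requests with only $2^{O(w)}$ rules.

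There are four steps: (1) *sparsification*; (2) *localisation*; (3) *merging*; and (4) *solving*. The first three depend only on the set $P$ of granted requests in the log. All choices are made according to fixed orderings.

### Sparsification

Let $\mathcal E$ contain, for each $x\in P$, every $k$-element set with one element in each $Z(x)_l$. A policy accepts all of $P$ if and only if it contains no member of $\mathcal E$.

We use the Sparsification Lemma of Impagliazzo, Paturi, and Zane (2001) in its form for set systems, with the polynomial degree bound of Calabro, Impagliazzo, and Paturi (2006).

**Lemma 1 (Sparsification Lemma).** *Let $\mathcal E$ be a family of subsets of size at most $k$ of an $N$-element set, and let $w\ge1$. There is a list of at most $2^{N/w}$ families $\mathcal F$ of sets of size at most $k$ such that:*

1. *for each $\mathcal F$, every member of $\mathcal E$ contains a member of $\mathcal F$;*
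2. *if a set contains no member of $\mathcal E$, then for some $\mathcal F$ it contains no member of $\mathcal F$;*
3. *for each $\mathcal F$, every element lies in at most $\Delta=(2w)^{O(1)}$ members of $\mathcal F$.*

We discard any $\mathcal F$ that has the empty set as a member.

**Definition 3.** A *state* is a pair $(\mathcal F,C)$, where $\mathcal F$ is on the list and $C\subseteq V$ has no element $v$ with $\{v\}\in\mathcal F$. A policy is *alive* if it is a subset of $C$ and contains no member of $\mathcal F$. A set $X$ is *dead on $\Lambda$* if no alive policy meets $X$ on $\Lambda$. Define
$$\varphi(X,\Lambda)=\min_{\mathcal K}\sum_{C'\in\mathcal K}e^{-|C\setminus C'|/w}.$$
The minimum is over families $\mathcal K$ of subsets of $C$ such that every alive policy meeting $X$ on $\Lambda$ is contained in a member of $\mathcal K$.

Subsets of alive policies are alive. The empty set is alive, so nothing is dead on $\emptyset$. The value $\varphi(X,\Lambda)$ depends on $X$ only through $X_\Lambda$, and it is zero if $X$ is dead on $\Lambda$. We need two further properties.

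**(P1)** If every alive policy that meets $X$ on $\Lambda$ also meets some $X^i$ on $\Lambda_i$, then $\varphi(X,\Lambda)\le\sum_i\varphi(X^i,\Lambda_i)$. To see this, take the union of the optimal families.

**(P2)** If $l\notin\Lambda$, $X\subseteq C_\Lambda$ and $W\subseteq C_l$, then $\varphi(X,\Lambda)\le\varphi(X\cup W,\Lambda\cup\{l\})+e^{-|W|/w}$. Indeed, an alive policy either intersects $W$ or lies in $C\setminus W$.

Let $r(U,\Lambda)$ be the rule whose body consists of the literals occurring in $(C\setminus U)_\Lambda$. It accepts $z$ exactly when $(Z(z)\cap C)_\Lambda\subseteq U$. This gives a third property.

**(P3)** If $r(U,\Lambda)$ accepts a request that an alive policy $I$ rejects, then $I$ meets $U$ on $\Lambda$.

### Localisation

Fix a state and put $\delta=k^{-2k}/2$. The next lemma shows that a dead subset of a $D$-element set has a part with small $\varphi$ that can be described in $O(w+\log D)$ bits.

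**Lemma 2.** *Let $K\subseteq C$ have at most $D$ elements. There is a list of $2^{O(w)}D^{O(1)}$ pairs with the following property. If $Y\subseteq K$ is dead on $\Lambda$, then for some $\Lambda'\subseteq\Lambda$ the pair $(Y_{\Lambda'},\Lambda')$ is on the list and $\varphi(Y,\Lambda')\le\delta$.*

*Proof.* A *window of width $\rho$* is a pair $(K,\Lambda)$ with $K\subseteq C$ and $|K_l|\le\rho w$ for all $l\in\Lambda$. It *fits* $Y$ if $Y_\Lambda\subseteq K$ and $\varphi(Y,\Lambda)\le\rho^{-6k^2}$. Put $\rho_0=64k^3$ and $\rho_{i+1}=\rho_i^2$. For $i\ge1$ we have $6k^2\ln\rho_i\le\sqrt{\rho_i}$.

*Claim.* Let $\rho=\rho_i$ with $i\ge1$, and let $s=\lceil w/\rho\rceil$. For each window $(K,\Lambda)$ of width $\rho$ there are at most $\rho^{4k^2s}$ windows $(K',\Lambda')$ of width $\sqrt\rho$, with $\Lambda'\subseteq\Lambda$, such that every $Y$ fitted by $(K,\Lambda)$ is fitted by one of them.

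To prove the claim, put $\theta_j=\rho^{-3k(k+j)}$ and let $Y$ be fitted by $(K,\Lambda)$. Choose an inclusion-minimal $\Lambda'\subseteq\Lambda$ with $\varphi(Y,\Lambda')\le\theta_{|\Lambda'|}$. One exists because $\Lambda$ satisfies the inequality. Write $j=|\Lambda'|$. Since $\theta_j\le\theta_0=(\sqrt\rho)^{-6k^2}$, the condition on $\varphi$ at width $\sqrt\rho$ holds.

Fix $l\in\Lambda'$. For each other $l'\in\Lambda'$, cut $Y_{l'}$ into at most $\rho^2$ pieces of size at most $s$. By minimality, $\varphi(Y,\Lambda'\setminus\{l\})>\theta_{j-1}$. By (P1), some union $S$ of one piece for each $l'$ satisfies
$$\varphi(S,\Lambda'\setminus\{l\})>\theta_{j-1}\rho^{-2(k-1)}\ge2\rho^2\theta_j .$$
If $j=1$, this holds with $S=\emptyset$.

Now build a set $W$, starting from $\emptyset$. While some $A\subseteq K_l$ has $\varphi(S\cup A,\Lambda')\le\theta_j$ and $|A\setminus W|\ge s$, add the first such $A$ to $W$. The result depends only on $K$, $S$, $\Lambda'$ and $l$. There are at most $\rho^2$ additions, so $\varphi(S\cup W,\Lambda')\le\rho^2\theta_j$ by (P1). By (P2),
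$$e^{-|W|/w}>\rho^2\theta_j\ge\rho^{2-6k^2}.$$

The set $A=Y_l$ satisfies $\varphi(S\cup A,\Lambda')\le\varphi(Y,\Lambda')\le\theta_j$. As the process has stopped, $|Y_l\setminus W|\le s-1\le w$. Hence $K'_l=W\cup Y_l$ has at most $6k^2w\ln\rho\le\sqrt\rho\,w$ elements. Doing this for every $l\in\Lambda'$ gives a window $(K',\Lambda')$ of width $\sqrt\rho$ that fits $Y$.

This window is determined by $\Lambda'$ and, for each $l$, by the pieces of $S$ and the set $Y_l\setminus W$. These are at most $k^2$ sets. Each has size at most $s$ and lies in a known set of size at most $\rho^2s$, so each has at most $(e\rho^2)^s\le\rho^{3s}$ possible values. There are thus at most $2^k\rho^{3k^2s}\le\rho^{4k^2s}$ windows, which proves the claim.

Start with the $2^k$ windows $(K,\Lambda)$, at the least width $\rho_t\ge D$, and apply the claim until the width is $\rho_0$. The base-2 logarithm of the number of final windows is at most
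$$k+\sum_{i=1}^t4k^2\Bigl(\frac w{\rho_i}+1\Bigr)\log_2\rho_i=O(w+\log D).$$
For each final window $(K',\Lambda')$, list all pairs $(X,\Lambda')$ with $X\subseteq K'_{\Lambda'}$. There are at most $2^{k\rho_0w}$ of them. Since $\rho_0^{-6k^2}\le\delta$, this list has the required property. ∎

Let $\Gamma$ be the graph on $C$ that joins two elements when they share a member of $\mathcal F$. Let $K(v)$ be the ball of radius $3k^2$ around $v$. It has at most $D=(k\Delta+1)^{3k^2}=(2w)^{O(1)}$ elements.

Given $Y\subseteq K(v)$, apply Lemma 2 to each $\Lambda$ on which $Y$ is dead, obtaining a set $\Lambda'$ each time. The *hull* $\hat Y$ of $Y$ at $v$ has $\hat Y_l=Y_l$ if $l$ lies in one of these sets $\Lambda'$, and $\hat Y_l=K(v)_l$ otherwise. Then $Y\subseteq\hat Y\subseteq K(v)$. Since $\varphi(\hat Y,\Lambda)\le\varphi(\hat Y,\Lambda')=\varphi(Y,\Lambda')$,
$$\varphi(\hat Y,\Lambda)\le\delta\quad\text{whenever }Y\text{ is dead on }\Lambda.\tag{1}$$
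A hull is determined by at most $2^k$ list entries. We can therefore number the hulls at $v$, with repetitions if necessary, as $\mathrm{hull}(v,1),\dots,\mathrm{hull}(v,J)$, where $J=2^{O(w)}$.

Lemma 3 shows that each granted request is accounted for by a bounded number of these local sets.

**Lemma 3.** *For each $x\in P$ there is a non-empty $\Lambda\subseteq[k]$ such that $(Z(x)\cap C)_\Lambda=Y^1\cup\dots\cup Y^t$, where $0\le t\le k^2$ and each $Y^i$ lies in a ball $K(v_i)$. Moreover, for every map $\pi:\Lambda\to[t]$, some $Y^i$ is dead on $\pi^{-1}(i)$.*

*Proof.* By part 1 of Lemma 1, $Z(x)\cap C$ is dead on $[k]$. Take a minimal $\Lambda$ on which it is dead, and put $A=(Z(x)\cap C)_\Lambda$.

For each $l\in\Lambda$, minimality gives an alive set $S^l$ consisting of one element of each $A_{l'}$ with $l'\in\Lambda\setminus\{l\}$. For $u\in A_l$, the set $S^l\cup\{u\}$ meets $A$ on $\Lambda$, so it contains a member of $\mathcal F$. That member includes $u$ and is not $\{u\}$. Hence $u$ has a neighbour in $S^l$.

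Thus at most $k^2$ vertices of the induced graph $\Gamma[A]$ dominate it, and it has $t\le k^2$ components $Y^1,\dots,Y^t$. A shortest path in $\Gamma[A]$ has at most three vertices in each closed neighbourhood, and so at most $3k^2$ vertices in all. Each component therefore lies in the ball around any of its vertices.

Suppose that for some $\pi$ no $Y^i$ is dead on $\pi^{-1}(i)$. For each $i$, choose an alive subset of $Y^i$ that meets $Y^i$ on $\pi^{-1}(i)$. Their union is alive, because any member of $\mathcal F$ inside $A$ lies in one component. The union meets $A$ on $\Lambda$, a contradiction. ∎

### Merging

Using one rule for each choice of centres $v_i$ would cost a power of $n$. We avoid this by colouring the centres and merging those of equal colour.

Put $Q=2^kD(k^2D+1)$ and $q=w^2Q^2$. Let $\mathcal H$ be a family of maps $V\to[q]$ such that any two distinct elements collide under a uniformly random map with probability at most $1/q$. If $q\ge N$, one injective map suffices. Otherwise $4N^2$ maps suffice (Carter and Wegman 1979), and $w<\sqrt N$. In both cases $\ln|\mathcal H|=O(N/w)$.

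**Definition 4.** A *scheme* consists of a non-empty $\Lambda\subseteq[k]$ and $t\le k^2$ *slots*. Slot $i$ has an index $j_i\in[J]$ and a family $\mathcal T_i$ of non-empty subsets of $[k]$. We require that every map $\pi:\Lambda\to[t]$ has $\pi^{-1}(i)\in\mathcal T_i$ for some $i$. An element $v\in C$ is *eligible* for slot $i$ if $\varphi(\mathrm{hull}(v,j_i),\Lambda')\le\delta$ for all $\Lambda'\in\mathcal T_i$.

Given a scheme and a set $E_i$ of eligible elements for each slot, form the rule $r(U,\Lambda)$ with
$$U=\bigcup_i\bigcup_{v\in E_i}\mathrm{hull}(v,j_i).$$

- The *fine hypothesis* of the state contains these rules for all schemes and all choices with every $|E_i|\le1$.
- For $h\in\mathcal H$, the *merged hypothesis* contains one such rule for each scheme and each choice of colours $c_1,\dots,c_t\in[q]$. Here $E_i$ consists of all $v$ that are eligible for slot $i$ and have $h(v)=c_i$.

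**Lemma 4.** *In every state the following hold.*

1. *The fine hypothesis accepts $P$, and each of its rules $r(U,\Lambda)$ has $\varphi(U,\Lambda)\le1/2$.*
2. *Every merged hypothesis accepts $P$ and has $2^{O(w)}$ rules.*
3. *If the fine hypothesis rejects $z$, then the merged hypothesis for a uniformly random $h\in\mathcal H$ accepts $z$ with probability at most $1/w$.*

*Proof.* (1) Given $x\in P$, apply Lemma 3. Let $\mathcal T_i$ contain the sets on which $Y^i$ is dead, and let $j_i$ index the hull of $Y^i$ at $v_i$. This is a scheme, and $v_i$ is eligible for slot $i$ by inequality (1). The rule with $E_i=\{v_i\}$ accepts $x$.

Now take any fine rule, and an alive policy that meets $U$ on $\Lambda$. For each $l\in\Lambda$, let $\pi(l)$ be a slot whose hull the policy intersects in part $l$. Some $\pi^{-1}(i)$ lies in $\mathcal T_i$ and is therefore non-empty. The policy meets the hull of slot $i$ on this set. Applying (P1), with at most one term for each $\pi$, gives $\varphi(U,\Lambda)\le k^{2k}\delta=1/2$.

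(2) Each fine rule is generalised by a merged rule with the same scheme. There are $O(J^{k^2})$ schemes, and at most $q^{k^2}$ choices of colours for each.

(3) For each $\Lambda$, let $X^\Lambda=(Z(z)\cap C)_\Lambda$ if this set has at most $k^2D$ elements. Otherwise let $X^\Lambda$ be a subset of it of size $k^2D+1$. At most $Q$ elements $v$ have a ball that intersects some $X^\Lambda$. They receive distinct colours with probability at least $1-Q^2/q\ge1-1/w$.

Suppose that they do, and that a merged rule $r(U,\Lambda)$ accepts $z$. Then $X^\Lambda\subseteq U$, and in each slot at most one $v\in E_i$ has a hull that intersects $X^\Lambda$. So $|X^\Lambda|\le k^2D$, which forces $X^\Lambda=(Z(z)\cap C)_\Lambda$. Keeping only these elements $v$ gives a fine rule that accepts $z$, a contradiction. ∎

### Solving

The refused requests are now used to choose a state and a colouring.

**Algorithm 1**

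1. Split the $M$ refused entries, in log order, into a first part of size $M_1=\lfloor M/2\rfloor$ and a second part of size $M_2=M-M_1$.
2. For each $\mathcal F$, grow a tree of states with root $(\mathcal F,\{v:\{v\}\notin\mathcal F\})$. If the fine hypothesis of a node accepts a request in the first part, take the earliest such request and the first fine rule $r(U,\Lambda)$ that accepts it. The children of the node are the states $(\mathcal F,C')$, for $C'$ in an optimal family for $\varphi(U,\Lambda)$.
3. Let $I'$ be a $k$-policy that accepts $P$ and rejects the first part. The *candidates* are the hypotheses $H\wedge I'$, where $H$ is a merged hypothesis of a node. Choose a candidate that accepts the fewest entries of the second part.
4. Conjoin this candidate with a $k$-policy that agrees with the whole log. Return a minimal subset $H^*$ of the result that accepts $P$.

*Proof of Theorem 2.* By Lemma 4, $H^*$ agrees with the log and has at most $L=2^{O(w)}$ rules. There are at most $(4^n+1)^L$ hypotheses of this size, so Proposition 1 gives the bound on $FR$.

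Let $\mathcal S^{rule}(r,T)$ be $1$ if $r\in H^*$ and $|H^*|+1$ otherwise. On tasks that do not come from a $k$-source, let it be $1$. A solution with score at most $|H^*|$ is a subset of $H^*$, and so equals $H^*$ by minimality. Thus $H^*$ is the unique optimal solution.

It remains to bound $FA$. Let $p$ be the probability of a refusal, which we may assume is positive, and let $\mu^-$ be $\mu$ conditioned on refusal. Write $\mu^-(H)$ for the probability that $H$ accepts a request drawn from $\mu^-$. Condition on the granted entries and their positions. The $M$ refused entries are then independent samples from $\mu^-$. Assume for now that $M\ge2$.

*There are few candidates.* Give the state $(\mathcal F,C)$ weight $e^{|C|/w}$, which lies between $1$ and $e^{N/w}$. By part 1 of Lemma 4, the children of a node together have at most half its weight. Each tree therefore has depth at most $2N/w$ and at most $2e^{N/w}$ nodes. The number of candidates is at most some fixed $s$ with $\ln s=O(N/w)$.

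*Some candidate is good.* By part 2 of Lemma 1, the target is alive at some root, which we can choose using only $P$ and the target. Whenever a node at which the target is alive is expanded, (P3) shows that it is alive at some child. Follow the first such child each time. The path ends at a node whose fine hypothesis $H^{\rm f}$ rejects the whole first part.

Imagine building this path from $M_1+1$ samples. At most $2N/w$ of them trigger an expansion. Deleting any other sample leaves the path unchanged, and that sample is rejected at the end of the path. Each sample is independent of the other $M_1$, so averaging over the deleted sample gives
$$\mathbb E[\mu^-(H^{\rm f})]\le\frac{2N}{w(M_1+1)}.$$
Proposition 1 gives $\mathbb E[\mu^-(I')]\le(N+1)/M_1$. By part 3 of Lemma 4, the candidates of the final node have an average $\mu^-$-value, over $h$, of at most $\mu^-(H^{\rm f})+\mu^-(I')/w$. The least $\mu^-$-value $\eta$ of any candidate therefore satisfies $\mathbb E[\eta]=O(N/(wM))$.

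*A good candidate is chosen.* Condition also on the first part, which fixes the candidates. Let $X_H$ count the entries of the second part that candidate $H$ accepts. Since $1-1/e\ge1/2$,
$$\mathbb E\exp\bigl(M_2\,\mu^-(H)/2-X_H\bigr)\le1.$$
By Jensen's inequality, $\mathbb E\max_H\bigl(M_2\,\mu^-(H)/2-X_H\bigr)\le\ln s$. The chosen candidate $\hat H$ minimises $X_H$, so $\mathbb E[X_{\hat H}]\le M_2\eta$. Hence $\mathbb E[\mu^-(\hat H)]\le2\eta+2(\ln s)/M_2$.

Step 4 only shrinks the set of accepted requests. Given the granted entries, we thus have $\mathbb E[\mu^-(H^*)]=O(N/(w(M+1)))$. This also holds for $M<2$, because $w\le N$. Finally, $FA(H^*)=p\,\mu^-(H^*)$, and $M$ is binomial with parameters $m$ and $p$, so $p\,\mathbb E[1/(M+1)]\le1/(m+1)$. ∎

Together, the two theorems answer our question.

**Corollary 1.** *Fix $k\ge2$ and $\varepsilon>0$. For all large $n$ and all $n^{1+\varepsilon}\le b\le\min(m/16,2^{n/10})$, the infimum of the $a$ for which a scoring learner achieves $(a,b)$ is $\Theta(n/\log b)$. The constants depend only on $k$ and $\varepsilon$.*

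*Proof.* For large $n$, the conditions of Theorem 1 hold. For the upper bound, apply Theorem 2 with $w=\lfloor c\log(b/n)\rfloor$ for a small constant $c>0$, and note that $\log(b/n)\ge\frac{\varepsilon}{1+\varepsilon}\log b$. ∎

## Comparison with Unrestricted Learners

We now determine what the log permits when the learner may return any classifier. The learner in Theorem 3 starts from a prior that favours very short bodies. It rejects a request as soon as a small fraction of its posterior does.

**Theorem 3.** *For $k\ge2$ and real $w\ge2$, a randomised learner achieves $(4kn/w,\ 11knw^{k-1})$. Another achieves $(O(kn/w),\ O(knw^{k-1}\ln w))$, with absolute constants, and returns at most $(2n)^k$ `reject` rules, each with at most $k$ body literals.*

*Proof.* Put $\tau=1/w$ and $\theta=\tau^k/e$. Let $R\subseteq V$ contain each element independently with probability $\tau$, and regard $R$ as a random $k$-policy.

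Read the log in order, retaining some of its entries. At each step, let $\nu(x)$ be the probability that $R$ rejects $x$, given that $R$ agrees with the entries retained so far. The current classifier accepts $x$ if and only if $\nu(x)<\theta$. Retain every granted entry, and every refused entry that the current classifier accepts.

Suppose $j$ refused entries have been retained. For each of them and each $l$, choose a literal of target rule $l$ that the entry falsifies. This gives a subset of the target with at most $kj$ elements. It rejects those $j$ entries and, being a subset of the target, accepts all granted entries. So the probability $\Pi$ that $R$ agrees with the retained entries is at least $\tau^{kj}(1-\tau)^N$. In particular, $\nu$ is always defined.

Let $\sigma$ be the sum of $\nu(x)$ over the granted entries, each evaluated just before it is read. Retaining a granted entry multiplies $\Pi$ by $1-\nu(x)$, and retaining a refused entry multiplies it by less than $\theta$. Hence $\tau^{kj}(1-\tau)^N\le\theta^je^{-\sigma}$, which gives
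$$j+\sigma\le-N\ln(1-\tau)\le4kn/w.\tag{2}$$

The classifiers therefore make at most $4kn/w$ false accepts along the log, and at most $\sigma/\theta\le11knw^{k-1}$ false rejects. Return the classifier in force just before a uniformly random entry. Each entry is independent of the earlier ones, so the expected error rates are the expected counts divided by $m$.

For the second learner, stop at the same random point and draw $t=\lceil\theta^{-1}\ln w\rceil$ independent policies from the conditional distribution of $R$. Add a $k$-policy $I'$ that agrees with the whole log, and accept only if all $t+1$ policies accept. A request with $\nu(x)\ge\theta$ passes the $t$ draws with probability at most $1/w$, and any request fails them with probability at most $t\nu(x)$. By (2) and Proposition 1,
$$\mathbb E[FA]\le\frac{4kn}{wm}+\frac{N+1}{wm},\qquad\mathbb E[FR]\le\frac{4knt}{wm}+\frac{N+1}m.$$
A $k$-policy rejects a request exactly when some choice of one literal from each body is entirely false. Each such choice gives a `reject` rule, and at most $(2n)^k$ distinct rules arise. ∎

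Theorem 4 shows that no learner does substantially better.

**Theorem 4.** *Let $2\le w\le n/k$ be an integer, put $B=\lfloor n/(kw)\rfloor$, and suppose $Bw^k\le2m$. Any learner that achieves $(a,b)$ has $w^ka+b\ge Bw^k/8$.*

*Proof.* Use attributes $p_{\beta li}$, for $\beta\in[B]$, $l\in[k]$ and $i\in[w]$. For $y\in[w]^k$, let $x(\beta,y)$ be the request whose false attributes are exactly $p_{\beta1y_1},\dots,p_{\beta ky_k}$. Give each such request probability $1/(2m)$, and put the remaining probability on the all-true request.

Independently, let each $\beta$ be idle with probability $1/2$, and otherwise give it a uniform secret $y^\beta\in[w]^k$. Target rule $l$ contains $p_{\beta ly^\beta_l}$ for every non-idle $\beta$. The target refuses $x(\beta,y)$ exactly when $y$ is the secret of $\beta$.

Fix $\beta$, $y$ and the choices for all other indices. Compare the case where $\beta$ is idle with the case where its secret is $y$. On the support of $\mu$, the two targets differ only at $x(\beta,y)$. This request is absent from the log with some probability $u\ge1/2$. The probability $s$ that it is both absent and accepted is the same in the two cases. Its contribution to $\mathbb E[w^kFA+FR]$ is therefore at least
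$$w^k\cdot\frac1{2w^k}\cdot\frac s{2m}+\frac12\cdot\frac{u-s}{2m}\ge\frac1{8m}.$$
Sum over the $Bw^k$ requests. ∎

**Corollary 2.** *For each fixed $k\ge2$ there is a constant $C$ with the following property. If $Cn\le b\le\min(n^k,m)/C$, then the infimum of the $a$ for which some learner achieves $(a,b)$ is $\Theta((n^k/b)^{1/(k-1)})$.*

*Proof.* For the upper bound, take $w=(b/(11kn))^{1/(k-1)}$ in Theorem 3. For the lower bound, take $w=\lceil(32kb/n)^{1/(k-1)}\rceil$ in Theorem 4. For large $C$, the conditions of both theorems hold. In the second case $B\ge n/(2kw)$, so $Bw^k\ge16b$, and hence $a\ge B/16\ge n/(32kw)$. ∎

| False-reject budget | Scoring learners | All learners |
|---|---|---|
| $n^{1+\varepsilon}\le b\le n^k/C$ | $\Theta(n/\log n)$ | $\Theta((n^k/b)^{1/(k-1)})$ |
| $(2n)^k\le b\le2^{n/10}$ | $\Theta(n/\log b)$ | $0$ |

Table 1: The optimal $a$ for fixed $k\ge2$, large $n$ and $m\ge Cb$. The zero entry is classical and is discussed below.

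The second learner of Theorem 3 returns ordinary `reject` rules. By Proposition 3, its gain depends on keeping rules that fire on no refused example. A positive scoring function never selects such a rule.

## Related Work

Law et al. (2020) introduced the scoring functions studied here and evaluated them on access logs. Hocquette and Cropper (2025) compare seven cost functions for optimal ILP experimentally. Neither work bounds what scoring functions can achieve as a class. Our bounds are worst-case, so they are compatible with the gains observed on particular datasets.

Both ends of the trade-off in Corollary 2 were known. Blumer et al. (1987) give $a,b=O(n)$. Learning a $k$-term DNF as a $k$-CNF, by eliminating clauses, gives $a=0$ and $b\le(2n)^k$ (Valiant 1984; Pitt and Valiant 1988). Kivinen (1995) studies one-sided error in general.

Intermediate trade-offs have been studied mainly in online learning. Helmbold, Littlestone, and Long (2000) give a general optimal algorithm under constraints on the two kinds of mistake. Sayedi, Zadimoghaddam, and Blum (2010) trade mistakes for abstentions, and Demaine and Zadimoghaddam (2013) do so for disjunctions. Zhang and Chaudhuri (2016) and Balcan et al. (2026) characterise such trade-offs by combinatorial dimensions. For a class of size $s$, the general counting bound in this literature is $b\le(a+1)s^{1/(a+1)}$. For $k$-policies with $a=n/w$, this is exponential in $w$. Theorems 3 and 4 show that the true dependence is $w^{k-1}$.

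The closest work on hypothesis size is by Angluin (1990) and Hellerstein et al. (2012). They relate the size of DNF hypotheses to the total number of equivalence queries needed for polynomial-size targets. Theorem 1 likewise exploits the limited expressiveness of small DNF formulas, but it concerns one kind of error and already applies to two-rule targets. Our use of rare requests in the lower bounds follows Ehrenfeucht et al. (1989).

Several techniques in the upper bounds are borrowed. The sets $C$ play the role of hypergraph containers, and the sparse random set in Theorem 3 was suggested by the container lemma of Campos and Samotij (2024). Splitting a weighted candidate after a mistake appears in Auer and Long (1999), and mistake-driven Bayesian updating in Littlestone and Mesterharm (1997). The leave-one-out and random-stopping arguments are standard (Haussler, Littlestone, and Warmuth 1994; Helmbold and Warmuth 1995).

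## Conclusion and Future Work

For propositional policies with a fixed number of rules, and within the range of Corollary 1, a positive decomposable scoring function can reduce worst-case false accepts by a logarithmic factor and no more. Polynomial reductions are statistically possible, but they require a different hypothesis language or rules that no example calls for.

Several questions remain. Our bounds for scoring learners need not match when $b=n^{1+o(1)}$, and we have not optimised their dependence on $k$. The scoring function of Theorem 2 depends on the whole task and is not known to be efficiently computable. It would be useful to know whether a score that depends on the rule alone can gain more than a constant factor. Extending the upper bounds to noisy logs and to first-order rules is also open.
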